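# Aiming a Backdoor Trigger with Limited Clean Data: The Exact Statistical Price

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data, the most effective constant backdoor trigger points along the direction of smallest variance. An attacker does not know this direction and must choose one from $m$ clean samples in dimension $p$. This paper determines how much larger the trigger must then be. We find the minimax factor over all covariance matrices and all attack rules, with its exact leading constant, uniformly in $m$ as $p\to\infty$. The factor is $(1-\sqrt{p/m})^{-1/2}$ when $m-p\gg\sqrt p$. It is of order $p^{1/4}$ at $m=p$ and of order $\sqrt{p-m}$ when $p-m\gg\sqrt p$. One formula covers these regimes, the critical window between them, every fixed confidence level, and every bound on the condition number. A single spectral rule attains it, and covariances with one low-variance direction are asymptotically least favorable.

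## 1 Introduction

A poisoning backdoor attack adds a trigger to some training inputs and gives them a target label (Gu et al., 2017). The trained model should return that label on triggered inputs and stay accurate on the others. Since large triggers are easy to notice, the attacker wants the smallest one that works.

Wang et al. (2023) analyzed this problem for a constant additive trigger. For Gaussian classes with covariance $\Sigma$, they identified the best direction as the eigenvector of the smallest eigenvalue of $\Sigma$. They also showed that the required magnitude is of order $\sqrt{\ln n}$, where $n$ is the training sample size.

This prescription needs $\Sigma$, whereas an attacker may hold fewer clean images than an image has pixels. We therefore ask: *how much larger must the trigger be when its direction is chosen from $m$ clean samples?* Bounds on eigenvector estimation do not answer this question. The eigenvector cannot be estimated when the smallest eigenvalues are close, but many directions are then almost equally good.

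### 1.1 Main contributions

- On the theoretical side, Section 3 shows that the Mahalanobis length of a trigger decides its success. Section 4 solves the resulting minimax problem, with no assumption on eigenvalue gaps or on the ratio $p/m$. Section 5 solves the analogous problem for the variance along the trigger.

- On the applied side, the solution answers three questions.

  (Q1) *What does it cost not to know the covariance?* Let $a$ be the $\delta$-quantile of $\chi^2_1$. At confidence $1-\delta$, the required magnitude grows in the worst case by the following factor, up to $1+o(1)$.

  | Attacker's sample size | Factor |
  |---|---|
  | $p-m\ge\sqrt{ap}$ | $\sqrt{(p-m)/a}$ |
  | $m=p+o(\sqrt p)$ | $\{p/(4a)\}^{1/4}$ |
  | $m-p\gg\sqrt p$ | $(1-\sqrt{p/m})^{-1/2}$ |

  (Q2) *Which rule achieves this factor?* A direction of least sample variance, with ties broken at random.

  (Q3) *Which data are hardest to aim at?* Data that are isotropic apart from one direction of lower variance.

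### 1.2 Related work

**Choice of the trigger.** Flynn et al. (2026) prove that the smallest eigenvector of the population covariance is also the best direction against ridge regression in high dimension. Their experiments use empirical eigenvectors. Yang et al. (2026) rank triggers by Mahalanobis length and design a data-independent trigger. To our knowledge, the statistical cost of choosing the direction has not been determined.

**Spiked covariance models.** The number $1-\sqrt{p/m}$ is the lower threshold in the spike phase transition (Baik et al., 2005; Baik and Silverstein, 2006). Paul (2007) studies the eigenvectors in spiked models, and Perry et al. (2018) study the limits of detection. These results lead one to expect our impossibility bound when $m/p$ tends to a constant above one.

Bloemendal et al. (2016) found that edge eigenvectors have a $\chi^2_1$-distributed bias toward a subcritical spike. For $m>p$, our function $V$ below is the lower-edge form of their variance. Their model is a bounded-rank perturbation of the identity, and their lower-edge estimates keep $p/m$ away from one. Our contribution is that no covariance is asymptotically worse than a single spike and that no rule improves on the spectral one, including near and below $m=p$.

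**Estimation without an eigenvalue gap.** Reiss and Wahl (2020) bound the excess risk of principal component analysis up to constants. Vianna (2026) studies the worst signal strength in a rank-one model. Our proofs use the description of the spectral edge by Silverstein and Choi (1995). Local laws such as those of Knowles and Yin (2017) impose regularity conditions that a minimax analysis cannot assume, so we prove the estimates we need.

## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm. The relations $\lesssim$ and $\asymp$ hold up to constant factors, and $\sim$ means that the ratio tends to one. The eigenvalues of $\Sigma\succ0$ are $\sigma_1\ge\dots\ge\sigma_p$. For $\kappa\in[1,\infty]$, let $\mathcal C_\kappa=\{\Sigma\succ0:\sigma_1/\sigma_p\le\kappa\}$.

**Learning scenario.** We use the model of Wang et al. (2023) with squared loss. A clean pair has $\mathbb P(Y=1)=\pi\in(0,1)$, and $X$ has law $N(\theta_i,\Sigma)$ given $Y=i\in\{0,1\}$. Its regression function is $f_*^{\rm cl}$. Each of $n$ training pairs is replaced by $(X+\eta,0)$ with probability $\rho\in(0,1)$. The resulting mixture has regression function $f_*^{\rm poi}$.

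Let $\hat f^{\rm poi}$ and $\hat f^{\rm cl}$ be the models trained with and without poisoning. For a clean test input $X$ and a test input $\tilde X$ from the mixture, set
$$r_n^{\rm cl}(\hat f)=\mathbb E(\hat f-f_*^{\rm cl})^2(X),\qquad r_n^{\rm bd}(\hat f)=\mathbb E\hat f(X+\eta)^2,\qquad r_n^{\rm poi}(\hat f)=\mathbb E(\hat f-f_*^{\rm poi})^2(\tilde X).$$

**Definition 1 (Successful attack; Wang et al., 2023).** An attack is successful if $\max\{r_n^{\rm cl}(\hat f^{\rm poi}),r_n^{\rm bd}(\hat f^{\rm poi})\}\lesssim r_n^{\rm cl}(\hat f^{\rm cl})$.

**Threat model.** The attacker holds $m\ge0$ clean inputs with their class means subtracted, independent of the training set. They are the independent $N(0,\Sigma)$ rows of a matrix $Z\in\mathbb R^{m\times p}$, and we put $S=Z^\top Z$. If the means are unknown, within-class contrasts of $m+2$ labeled inputs provide such a matrix.

A *rule* is a possibly randomized measurable map from $Z$ to a unit vector $\hat v$. The trigger is $\eta=s\hat v$, and all risks are conditional on it.

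**Definition 2 (Efficiency).** The efficiency of a unit vector $v$ is
$$q_\Sigma(v)=\sigma_p\,v^\top\Sigma^{-1}v\in(0,1].$$
For $\delta\in(0,1)$, the minimax efficiency $e_\delta^*(m,p,\kappa)$ is the supremum of those $c$ for which some rule satisfies $\mathbb P_\Sigma\{q_\Sigma(\hat v)\ge c\}\ge1-\delta$ for all $\Sigma\in\mathcal C_\kappa$.

## 3 Finite-sample analysis of a given trigger

This section justifies Definition 2. Put $\Delta=\|\Sigma^{-1/2}\eta\|$ and $D=\|\Sigma^{-1/2}(\theta_1-\theta_0)\|$.

**Theorem 1 (Risk of a trigger).** For every learner,
$$(1-\rho)r_n^{\rm cl}(\hat f^{\rm poi})+\rho\, r_n^{\rm bd}(\hat f^{\rm poi})=r_n^{\rm poi}(\hat f^{\rm poi})+B(\eta),$$
where $B(\eta)$ does not depend on the learner and
$$\rho(1-\rho)\pi^3e^{-\Delta^2/8-(D+1/2)\Delta-2D}\le B(\eta)\le e^{-(\Delta-D)_+^2/8}.$$

**Assumption 1 (Learning rate).** The numbers $\rho,\pi$ are fixed, $D$ is bounded, and $r_n^{\rm poi}(\hat f^{\rm poi})\asymp r_n^{\rm cl}(\hat f^{\rm cl})\asymp n^{-\gamma}$ for some $\gamma>0$.

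The rate condition is the one used by Wang et al. Under Assumption 1, success is equivalent to $B(\eta)\lesssim n^{-\gamma}$. Define
$$s(v)=\sqrt{\frac{8\gamma\sigma_p\ln n}{q_\Sigma(v)}}.$$
For any fixed $\varepsilon>0$, the trigger $sv$ succeeds if $s\ge(1+\varepsilon)s(v)$ and fails if $s\le(1-\varepsilon)s(v)$. Thus direction $v$ requires $q_\Sigma(v)^{-1/2}$ times the magnitude of the best direction. Assumption 1 serves only this interpretation, and the theorems below do not use it.

## 4 Minimax efficiency and implications

Let $\ell_0=0$ for $m\le p$ and $\ell_0=1-\sqrt{p/m}$ for $m>p$. For $\ell>\ell_0$ and $a>0$, define
$$V(\ell)=\begin{cases}\dfrac1{p-m+p\ell},&m\le p,\\[2mm]\dfrac{\ell}{m(\ell-\ell_0)^2},&m>p,\end{cases}\qquad F_a(m,p,\kappa)=\inf_{\ell>\max\{\ell_0,1/\kappa\}}\{\ell+aV(\ell)\}.$$

**Definition 3 (Spectral rule).** If $|m-p|<p^{1/3}$, keep only the first $p-\lceil p^{1/3}\rceil$ samples. Otherwise keep all of them. Return a uniformly random unit vector $\hat v_{\rm sp}$ in the eigenspace of the smallest eigenvalue of the resulting matrix $S$.

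Discarding samples simplifies the proof and has no first-order cost. The rule depends on neither $\delta$ nor $\kappa$.

**Theorem 2 (Guarantee for every covariance).** For all fixed $a,\varepsilon>0$,
$$\liminf_{p\to\infty}\ \inf_{m,\kappa}\ \inf_{\Sigma\in\mathcal C_\kappa}\mathbb P_\Sigma\{q_\Sigma(\hat v_{\rm sp})\ge(1-\varepsilon)F_a\}\ \ge\ \mathbb P(\chi_1^2\ge a).$$

**Theorem 3 (Limit for every rule).** For all fixed $a,\varepsilon>0$,
$$\limsup_{p\to\infty}\ \sup_{m,\kappa}\ \sup_{\hat v}\ \inf_{\Sigma\in\mathcal C_\kappa}\mathbb P_\Sigma\{q_\Sigma(\hat v)\ge(1+\varepsilon)F_a\}\ \le\ \mathbb P(\chi_1^2\ge a).$$
This remains true when $\Sigma$ is restricted to the form $(I+ww^\top)^{-1}$.

**Theorem 4 (Exact minimax efficiency).** Fix $\delta\in(0,1)$ and let $\mathbb P(\chi_1^2\le a)=\delta$. As $p\to\infty$,
$$\sup_{m\ge0,\ 1\le\kappa\le\infty}\left|\frac{e_\delta^*(m,p,\kappa)}{F_a(m,p,\kappa)}-1\right|\to0.$$

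**Reading the formula.** Suppose one direction has variance $\ell$ and all others have variance one. Every unit vector has efficiency at least $\ell$. When the special direction cannot be located, the data still allow a squared overlap of about $V(\ell)\chi_1^2$ with it. Lowering $\ell$ raises the penalty for missing that direction but makes it more visible. The infimum in $F_a$ balances these effects.

For $\kappa=\infty$, we draw three conclusions.

(1) *Well below $m=p$, data help little.* If $p-m\ge\sqrt{ap}$, the infimum is approached as $\ell\downarrow0$, and $F_a=a/(p-m)$. Compared with having no data, $p/2$ samples improve the worst-case magnitude only by a factor $\sqrt2$.

(2) *The critical window has width $\sqrt p$.* If $(m-p)/\sqrt p\to b$, the substitution $\ell=y/\sqrt p$ gives
$$\sqrt p\,e_\delta^*\to\begin{cases}a/|b|,&b\le-\sqrt a,\\ 2\sqrt a+b,&-\sqrt a\le b\le0,\\ \min_{y>b/2}\{y+ay/(y-b/2)^2\},&b\ge0.\end{cases}$$

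(3) *Above the window, the confidence level does not matter.* If $m-p\gg\sqrt p$, then $m\ell_0^2\to\infty$, and taking $\ell$ slightly above $\ell_0$ gives $F_a\sim\ell_0$. Coming within a fixed factor $R>1$ of the best magnitude therefore takes $(1+o(1))\,p/(1-R^{-2})^2$ samples. For $R=2$ this is $16p/9$, however ill-conditioned the data are.

**Remark 1 (Ideas of the proofs).** For $m>p$, we bound the variance along the sample eigenvector by perturbing $\Sigma^{-1}$, and we bound its overlap with the best direction by a Schur complement. Both bounds depend on the spectrum through one number, which plays the role of $\ell$. For Theorem 3, we construct a prior whose posterior is a Gaussian law restricted to a ball.

## 5 Extension to the variance along the trigger

The upper bound of Wang et al. (2023, Theorem 1) uses the tail of the projection of $X$ onto the trigger. For Gaussian data, this tail is governed by
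$$\tilde q_\Sigma(v)=\sigma_p/(v^\top\Sigma v)\le q_\Sigma(v).$$
The two criteria agree on eigenvectors of $\Sigma$, but they can differ greatly on estimated directions.

**Theorem 5 (Variance criterion).** Let $L=\max\{\ell_0,1/\kappa\}$ and fix $\varepsilon>0$. The following hold as $p\to\infty$, uniformly over $\kappa$ and over $|m-p|\ge p^{1/3}$.

1. $\inf_{\Sigma\in\mathcal C_\kappa}\mathbb P_\Sigma\{\tilde q_\Sigma(\hat v_{\rm sp})\ge(1-\varepsilon)L\}\to1$.
2. Uniformly over rules and over positive $c\ge(1+\varepsilon)L$, we have $\inf_{\Sigma\in\mathcal C_\kappa}\mathbb P_\Sigma\{\tilde q_\Sigma(\hat v)\ge c\}\to0$.

For $\kappa=\infty$, the two criteria have the same asymptotic minimax value above the critical window. For $m\le p-p^{1/3}$, no rule guarantees any positive value of $\tilde q$. In that range, the guarantee of Theorem 2 could not be obtained from the projection onto the trigger alone.

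## 6 Conclusion

We have determined, to first order, the worst-case price of choosing a trigger direction from clean samples. It falls from order $\sqrt p$ to a constant as $m/p$ crosses one, and it is of order $p^{1/4}$ in the critical window. The results concern Gaussian classes, Euclidean magnitude, and a fixed confidence level. Other distributions, other norms, and vanishing $\delta$ remain open. All proofs are in the Appendix.

## Appendix A Proofs of results

### Proof of Theorem 1

Let $\mu$ be the clean input density, $\mu_\eta=\mu(\cdot-\eta)$, and $f=f_*^{\rm cl}$. Put $\alpha=(1-\rho)\mu$ and $\beta=\rho\mu_\eta$. Then $f_*^{\rm poi}=\alpha f/(\alpha+\beta)$, and
$$\alpha(\hat f-f)^2+\beta\hat f^2=(\alpha+\beta)(\hat f-f_*^{\rm poi})^2+\frac{\alpha\beta}{\alpha+\beta}f^2.$$
Integrating gives the identity with $B=\int f^2\alpha\beta/(\alpha+\beta)$. Moreover,
$$\rho(1-\rho)\min\{\mu,\mu_\eta\}\le\frac{\alpha\beta}{\alpha+\beta}\le\tfrac14\sqrt{\mu\mu_\eta}.$$

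Change coordinates so that $\Sigma=I$ and $\theta_1=0$, and let $\varphi$ be the standard Gaussian density. The upper bound follows from
$$\int\sqrt{\mu\mu_\eta}\le\sum_{i,j\in\{0,1\}}e^{-\|\eta+\theta_j-\theta_i\|^2/8}\le4e^{-(\Delta-D)_+^2/8}.$$
For the lower bound, write $x=\eta/2+z$. Then
$$\min\{\mu,\mu_\eta\}(x)\ge\pi\varphi(z)e^{-\Delta^2/8-|\eta^\top z|/2},\qquad f(x)\ge\pi e^{-|\theta_0^\top x|}.$$
Apply Jensen's inequality under $\varphi$, using $\mathbb E|\eta^\top z|\le\Delta$ and $\mathbb E|\theta_0^\top x|\le D\Delta/2+D$. ∎

### Conventions and tools

We prove each uniform statement along an arbitrary sequence of parameters with $p\to\infty$, passing to subsequences when needed. "W.h.p." means with probability tending to one. We use four published facts. In them, $G\in\mathbb R^{m\times p}$, $g$, and $g'$ have independent standard normal entries.

**(T1)** (Laurent and Massart, 2000, Lemma 1.) For $c_j\ge0$ and $u>0$, each of the inequalities
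$$-2\|c\|\sqrt u\le\sum_jc_j(g_j^2-1)\le2\|c\|\sqrt u+2u\max_jc_j$$
fails with probability at most $e^{-u}$.

**(T2)** (Gordon, 1988; Thrampoulidis et al., 2015.) For compact $A\subset\mathbb R^p$, $g\in\mathbb R^p$, and $g'\in\mathbb R^m$,
$$\mathbb P\Big(\min_{y\in A}\|Gy\|<r\Big)\le2\,\mathbb P\Big(\min_{y\in A}\{\|g'\|\|y\|-g^\top y\}\le r\Big).$$

**(T3)** (Muirhead, 1982, Section 3.2.) Let $W=G^\top G$ with $m\ge p$. The inverse of a $p'\times p'$ principal block of $W^{-1}$ is standard Wishart with $m-p+p'$ degrees of freedom.

**(T4)** (Khatri, 1967; Šidák, 1967.) Under a centered Gaussian law, a symmetric convex set and a slab $\{w:|v^\top w|\le r\}$ are nonnegatively correlated.

Throughout, $k=|m-p|$. **We may assume $k\ge p^{1/3}$.** To see this, suppose $k\le2p^{1/3}$. Then $V(\ell)\sim1/(p\ell)$ uniformly for $\ell\ge p^{-3/5}$. Since $V$ is decreasing, smaller values of $\ell$ have $V(\ell)\gtrsim p^{-2/5}$ and are beaten by $\ell=p^{-1/2}$ in the infimum. Hence $F_a(m,p,\kappa)\sim F_a(p,p,\kappa)$. When $k<p^{1/3}$, we can therefore replace $m$ by $p-\lceil p^{1/3}\rceil$ in Theorem 2, as the rule does. In Theorem 3 we can replace it by $p+\lceil p^{1/3}\rceil$, since a rule may ignore samples.

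### Lemmas for $m>p$

By rotation equivariance, take $\Sigma^{-1}=T=\operatorname{diag}(t_1,\dots,t_p)$ with $t_1\ge\dots\ge t_p$. Write $Z=GT^{-1/2}$ and $\tau=\operatorname{tr}T$. The smallest eigenvalue of $S$ is
$$\lambda=\min_{y\ne0}\frac{\|Gy\|^2}{y^\top Ty}=\|W^{-1/2}TW^{-1/2}\|^{-1}.\tag{1}$$

For $0\le\zeta<1/t_1$, define
$$H(\zeta)=\sum_i\frac{\zeta t_i}{1-\zeta t_i},\qquad\Lambda(\zeta)=\zeta\{k-H(\zeta)\}.$$
The strictly concave function $\Lambda$ has an interior maximizer $\zeta_*$. Put
$$\omega=k-H(\zeta_*),\qquad\lambda_*=\Lambda(\zeta_*)=\zeta_*\omega,\qquad c_i=(1-\zeta_*t_i)^{-1}.$$
By definition $\omega=m-\sum c_i$. Stationarity gives $\omega=\zeta_*H'(\zeta_*)=\zeta_*\sum t_ic_i^2=\sum(c_i^2-c_i)$. Thus $\sum c_i^2=m$, so $\sum c_i\le\sqrt{pm}$ and $\max c_i^2\le k+1$. It follows that
$$k/2\le m\ell_0\le\omega\le k,\qquad\omega\ge m\zeta_*t_p,\qquad\zeta_*\tau\le k,\qquad\lambda_*\le k^2/\tau.\tag{2}$$
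Since $H$ lies above its tangent at $\zeta_*$,
$$\Lambda(\zeta)\le\lambda_*\{1-(1-\zeta/\zeta_*)^2\}.\tag{3}$$

Next, fix $i$ and delete column $i$ of $Z$. Let $d_1\le\dots\le d_{p-1}$ be the squared singular values of the remaining matrix. Let $g_j$ be the components of column $i$ of $G$ along its left singular vectors, and let $\chi$ be the squared norm of the orthogonal remainder. Given the other columns, these variables are independent, the $g_j$ are standard normal, and $\chi$ has law $\chi^2_{k+1}$. The Schur complement formula gives, for $0<x<\lambda$,
$$[(S-xI)^{-1}]_{ii}=\frac{t_i}{\Omega_i(x)-xt_i}>0,\qquad\Omega_i(x)=\chi-\sum_j\frac{x\,g_j^2}{d_j-x}.\tag{4}$$

**Lemma 6 (Smallest eigenvalue).** Suppose $m-p\ge p^{1/3}$. For any sequence $T\succ0$, we have $\lambda/\lambda_*\to1$ in probability. Moreover, for fixed $\varepsilon\in(0,1/2)$ and $x=\lambda_*/(1+\varepsilon)^2$, w.h.p.
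$$\lambda\ge(1+\varepsilon)x\qquad\text{and}\qquad\Omega_1(x)\le\frac{\omega}{1-\sqrt{2\varepsilon}}.$$

*Proof.* **Lower bound when $p\le2k^{3/2}$.** With $g,g'$ as in (T2), put $A_1=\|g'\|^2$ and $A_2=\sum c_ig_i^2$. If $y^\top Ty=1$, Cauchy–Schwarz gives $(g^\top y)^2\le A_2(\|y\|^2-\zeta_*)$. Therefore, when $A_1\ge A_2$,
$$\|g'\|\|y\|-g^\top y\ge\sqrt{A_1}\|y\|-\sqrt{A_2}\sqrt{\|y\|^2-\zeta_*}\ge\sqrt{(A_1-A_2)\zeta_*}.$$
The last step follows by squaring. We have $\mathbb E(A_1-A_2)=\omega$ and $m\le3k^{3/2}$. By (T1) with $u=k^{1/4}$, we get $A_1-A_2\ge\omega-O(k^{7/8})$ except with probability $2e^{-u}$. Hence (T2) and (2) give, for all $k\ge k_0(\varepsilon)$,
$$\mathbb P(\lambda_*/\lambda>1+\varepsilon)\le4e^{-k^{1/4}}.\tag{5}$$

**Lower bound in general.** We reduce the dimension by a majorization argument of the type in Marshall and Proschan (1965). While two positive diagonal entries of $T$ are below $\tau k^{-3/2}$, replace them by their sum and zero. This ends with $p'\le k^{3/2}+1$ positive entries. Each entry created is below $2\tau k^{-3/2}$.

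For increasing convex $\phi$, the expectation $\mathbb E\phi(\|W^{-1/2}TW^{-1/2}\|)$ is convex and symmetric in the diagonal of $T$. A pair $(t,t')$ is a convex combination of $(t+t',0)$ and $(0,t+t')$, so no replacement decreases this expectation. By (1) and (T3),
$$\mathbb E\phi(1/\lambda)\le\mathbb E\phi(1/\lambda'),$$
where $\lambda'$ is the smallest eigenvalue in the $p'$-dimensional problem formed by the positive entries, with $p'+k$ samples. Let $\lambda_*'$ be its deterministic counterpart.

By (2), each created entry $t$ has $\zeta_*t\le2k^{-1/2}$. Merging therefore multiplies $H(\zeta_*)$ by at most $(1-2k^{-1/2})^{-1}$, and
$$\lambda_*'\ge\zeta_*\{\omega-O(\sqrt k)\}=(1-o(1))\lambda_*.$$
Also, $1/\lambda'$ is at most the trace of the inverse sample matrix. By (T3), its $L^2$ norm is at most $\tau\|1/\chi^2_{k+1}\|_{L^2}=O(\tau/k)$. By (2), $\lambda_*'/\lambda'$ then has $L^2$ norm $O(k)$. Cauchy–Schwarz and (5) yield
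$$\mathbb E(\lambda_*'/\lambda-1-\varepsilon)_+\le\mathbb E(\lambda_*'/\lambda'-1-\varepsilon)_+=O(ke^{-k^{1/4}/2})\to0.$$
Thus $\lambda\ge(1-o_P(1))\lambda_*$.

**Upper bound.** Let $x>0$ be deterministic, and work on the event $E=\{\lambda\ge(1+\varepsilon)x\}$. Put $h=x\operatorname{tr}(S-xI)^{-1}$, and let $h_i=\sum_jx/(d_j-x)$ be its analogue with column $i$ deleted. By interlacing, each term of $h_i$ is at most $1/\varepsilon$, and $h_i\ge h-1/\varepsilon$.

Apply (T1) with $u=2\ln p$, conditionally on the other columns and whenever $d_1\ge(1+\varepsilon)x$. Outside an event of probability $2/p$, we have on $E$, for all $i$,
$$\Omega_i(x)\le k+o(k)-h_i+2\sqrt{uh_i/\varepsilon}\le k+o(k)-(1-k^{-1/4})h.$$
The $o(k)$ terms are deterministic. We used $2\sqrt{uh_i/\varepsilon}\le k^{-1/4}h_i+k^{1/4}u/\varepsilon$ and $u\le6\ln k$. Since $\Omega_i(x)>0$, this forces $h\le2k$. So there is a deterministic $b\ge1$ with $b\to1$ such that
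$$xt_i<\Omega_i(x)\le bk-h\qquad\text{for all }i.$$

Set $\zeta=x/(bk-h)<1/t_1$. Summing (4) over $i$ gives $h\ge H(\zeta)$. Convexity gives $H(\zeta/b)\le H(\zeta)/b$, and hence $\Lambda(\zeta/b)\ge x/b^2$. By (3),
$$\Big(1-\frac{\zeta}{b\zeta_*}\Big)^2\le1-\frac{x}{b^2\lambda_*}.\tag{6}$$
For $x=(1+\varepsilon)\lambda_*$, the right side is eventually negative. Thus $\mathbb P(E)\to0$, which proves $\lambda/\lambda_*\to1$.

For $x=\lambda_*/(1+\varepsilon)^2$, the event $E$ holds w.h.p., and the right side of (6) is eventually below $2\varepsilon$. Then $\zeta\ge(1-\sqrt{2\varepsilon})\zeta_*$, and $\Omega_1(x)\le x/\zeta$ gives the last claim. ∎

**Lemma 7 (Smallest eigenvector).** Suppose $m-p\ge p^{1/3}$ and $t_1=1$, and let $v=\hat v_{\rm sp}$. There is a standard normal variable $g_1$ such that, for every fixed $\beta\in(0,1)$,
$$v^\top\Sigma v\le(1+o_P(1))\frac{m\zeta_*}{\omega},\qquad v_1^2\ge(1-o_P(1))\frac{\zeta_*\,g_1^2}{\omega(1+\beta-\zeta_*)^2}.$$

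*Proof.* **Variance.** Fix $\alpha\in(0,1)$ and put $\vartheta=\alpha\omega/(m\zeta_*)$. Let $\tilde\lambda$ and $\tilde\lambda_*$ correspond to $T+\vartheta I$, with the same $G$. Testing (1) with $y=\Sigma^{1/2}v$ gives
$$\tilde\lambda\le\lambda/(1+\vartheta\,v^\top\Sigma v).$$
In the variable $r=1/\zeta$, we have $\Lambda=m/r-\sum_i(r-t_i)^{-1}$. Evaluating the perturbed function at $r=1/\zeta_*+\vartheta$ leaves the sum unchanged, so
$$\tilde\lambda_*\ge\lambda_*-m\vartheta\zeta_*^2=(1-\alpha)\lambda_*.$$
Lemma 6, applied to both matrices, gives $\vartheta\,v^\top\Sigma v\le\alpha/(1-\alpha)+o_P(1)$. Divide by $\vartheta$. Since $\alpha$ is arbitrary, the first claim follows.

**Overlap.** Use (4) with $i=1$. Almost surely $\lambda$ is simple, $\lambda<d_1$, and $v_1\ne0$. Comparing the poles at $\lambda$ gives
$$\Omega_1(\lambda)=\lambda,\qquad v_1^{-2}=1+\sum_j\frac{d_jg_j^2}{(d_j-\lambda)^2}.$$
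For $0<x<\lambda$, put
$$R=\Omega_1(x)-\lambda=(\lambda-x)\sum_j\frac{d_jg_j^2}{(d_j-x)(d_j-\lambda)}.$$
Since $(d_j-x)/(d_j-\lambda)$ is largest at $j=1$,
$$v_1^{-2}\le1+R\Big(\frac1{\lambda-x}+\frac1{d_1-\lambda}\Big).$$
Keeping only the term $j=1$ of $R$ gives
$$R\ge g_1^2\Big(\frac\lambda{d_1-\lambda}-\frac x{d_1-x}\Big)\ge\lambda g_1^2\Big(\frac1{d_1-\lambda}-\frac1{\lambda-x}\Big).$$
Together these yield
$$v_1^{-2}\le1+\frac{2R}{\lambda-x}+\frac{R^2}{\lambda g_1^2}.\tag{7}$$

Take $x$ as in Lemma 6, with $\varepsilon$ so small that $(1-\sqrt{2\varepsilon})^{-1}\le1+\beta/2$. Then w.h.p. $R\le\omega(1+\beta-\zeta_*)$ and $\lambda-x\gtrsim\omega\zeta_*$. Since $\zeta_*<1$, (7) becomes
$$v_1^{-2}\le\frac{O(1)}{\zeta_*}+(1+o_P(1))\frac{\omega(1+\beta-\zeta_*)^2}{\zeta_*g_1^2}.$$
The first term is negligible, because $\omega\beta^2\to\infty$ and $g_1=O_P(1)$. ∎

### Proof of Theorem 2

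Rotate and rescale so that $T=\Sigma^{-1}$ is diagonal with $1=t_1\ge\dots\ge t_p\ge1/\kappa$. Write $v=\hat v_{\rm sp}$ and $q=q_\Sigma(v)=\sum t_iv_i^2$. It suffices to find a standard normal $g_1$ such that $q\ge(1-o_P(1))F_a$ on $\{g_1^2\ge a\}$.

We first record that
$$q\ge o+\frac{(1-o)^2}{v^\top\Sigma v}\qquad\text{for every number }o\in[0,v_1^2].\tag{8}$$
To see this, subtract $o$ from the first of the weights $v_i^2$ and apply Cauchy–Schwarz to the remaining weights.

**The case $m>p$.** Fix $\beta\in(0,1)$ and put $\ell=(1+\beta)\omega/(m\zeta_*)$. By (2), $\ell>\max\{\ell_0,1/\kappa\}$ and $\zeta_*\ge(1+\beta)\ell_0/\ell$. Hence
$$\frac{V(\ell)}{1+\beta}\le\frac{\zeta_*}{\omega(1+\beta-\zeta_*)^2}\le\frac1{\omega\beta^2}\to0.$$
On $\{g_1^2\ge a\}$, Lemma 7 lets us apply (8) with the vanishing value $(1-o_P(1))aV(\ell)/(1+\beta)$. This gives
$$q\ge(1-o_P(1))\frac{aV(\ell)+\ell}{1+\beta}\ge(1-o_P(1))\frac{F_a}{1+\beta}.$$
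Since $\beta$ is arbitrary, this case is proved.

**The case $m<p$.** Let $P$ be the orthogonal projection onto $\ker Z=T^{1/2}\ker G$. This space has the law of the column span of $T^{1/2}\Gamma$, where $\Gamma\in\mathbb R^{p\times k}$ has independent standard Gaussian rows $\gamma_i^\top$. The entry $P_{ii}$ is at least the squared cosine between the $i$th coordinate vector and $T^{1/2}\Gamma\gamma_i$. Thus
$$P_{ii}\ge\frac{t_i\|\gamma_i\|^2}{t_i\|\gamma_i\|^2+\sum_{j\ne i}t_j(\gamma_j^\top\gamma_i/\|\gamma_i\|)^2}.$$
Apply (T1) with $u=2\ln p$, noting that $\sum t_j^2\le\tau$ and $\sqrt{\tau u}+u=o(\tau+\sqrt k)$. A union bound shows that w.h.p., simultaneously for all $i$,
$$P_{ii}\ge(1-o(1))\frac{t_ik}{t_ik+\tau+\sqrt k}.\tag{9}$$

We can write $v=Pz/\|Pz\|$ with $z$ an independent standard Gaussian vector. Then $\|Pz\|^2=(1+o_P(1))k$, and $g_1=(Pz)_1/\sqrt{P_{11}}$ is standard normal. On $\{g_1^2\ge a\}$,
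$$v_1^2\ge(1-o_P(1))\frac a{k+\tau}.\tag{10}$$
If $\tau/k\to0$, then (8) and $v^\top\Sigma v\le\kappa$ give $q\ge(1-o_P(1))(a/k+1/\kappa)$. This suffices, since $F_a\le a/k+1/\kappa$. We may therefore assume $\tau\gtrsim k$.

Put $\psi=\min\{1/k,p^{-1/2}\}$. Considering $\ell\ge\psi$ and $\ell<\psi$ separately gives $F_a\gtrsim\psi$. Taking $\ell=1/\kappa+\psi$ gives $F_a\le1/\kappa+(1+a)\psi$. Let $b=\sqrt k\,\psi\le k^{-1/2}$, and define
$$Q=\frac1k\sum_{i\ge2}\min\{t_i,b\}(Pz)_i^2,\qquad M=\mathbb E(Q\mid P)=\frac1k\sum_{i\ge2}\min\{t_i,b\}P_{ii}.$$
The conditional variance of $Q$ is at most $2bM/k=2\psi M/\sqrt k$. Hence $Q=M+o_P(M+\psi)$, and
$$q\ge v_1^2+(1-o_P(1))M-o_P(\psi).\tag{11}$$

Split $\tau-1=\tau_++\tau_-$, where $\tau_+$ sums those $t_i>b$ with $i\ge2$. By (9), Cauchy–Schwarz, and $bk\le\sqrt k=o(\tau)$, w.h.p.
$$M\ge(1-o(1))\Big\{\frac{b\tau_+}{k+\tau}+\frac{\tau_-^2}{p\tau}\Big\}.$$
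If $\tau_+/\tau$ is bounded away from zero, then $M\gtrsim\sqrt k\,\psi$, so $\psi=o_P(q)$. Since $q\ge1/\kappa$ always, we get $F_a\le1/\kappa+(1+a)\psi\le(1+o_P(1))q$.

If $\tau_+/\tau\to0$, then $M\ge(1-o(1))\ell$ with $\ell=\tau/p\ge1/\kappa$. Here $V(\ell)=1/(k+\tau)$, so (10) and (11) give
$$q\ge(1-o_P(1))\{aV(\ell)+\ell\}-o_P(\psi)\ge(1-o_P(1))F_a.\qquad∎$$

### A least favorable prior

Write $\Sigma_w=(I+ww^\top)^{-1}$. Its condition number is $1+\|w\|^2$, and its smallest eigenvalue is $1/(1+\|w\|^2)$.

**Lemma 8.** Let $k\ge p^{1/3}$, fix $\beta\in(0,1)$, and let $\ell>0$ satisfy $(1+\beta)\ell_0\le\ell\le1-\beta$. There is a prior on $\{w:1+\|w\|^2\le1/\ell\}$ under which every rule satisfies
$$\frac1{1+\|w\|^2}=(1+o_P(1))\ell,\qquad\frac{(w^\top\hat v)^2}{1+\|w\|^2}\le(1+o_P(1))\,\xi V(\ell)\quad\text{w.h.p.},$$
where $\xi$ is stochastically dominated by $\chi_1^2$. The error terms do not depend on the rule.

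*Proof.* Put
$$r_0=\frac{1-\ell}\ell,\qquad z=\frac m{1+r_0}-\frac p{r_0}=\ell\Big(m-\frac p{1-\ell}\Big).$$
Take the prior density proportional to $(1+\|w\|^2)^{-m/2}e^{z\|w\|^2/2}$ on the ball $\|w\|^2\le r_0$.

**The radius.** Let $\Psi$ be the log-density of $\ln\|w\|^2$. For $0<r<r_0$,
$$2\Psi'(\ln r)=p-\frac{mr}{1+r}+zr=\Big(1-\frac r{r_0}\Big)\Big\{p-\frac{mrr_0}{(1+r)(1+r_0)}\Big\}\ge\Big(1-\frac r{r_0}\Big)K,$$
where $K=p-m(1-\ell)^2$. If $m<p$, then $K\ge k$. If $m>p$, then $K=m(\ell-\ell_0)(2-\ell-\ell_0)\ge\beta^2k$. Thus $\Psi$ is increasing and $K\to\infty$. Comparing the masses on the two sides of $\ln r_0-\varepsilon$ gives
$$\mathbb P(\|w\|^2\le e^{-\varepsilon}r_0)\le\frac2{K\varepsilon(1-e^{-\varepsilon})}\to0.$$
This proves the first claim.

**The posterior.** As a function of $w$, the likelihood is proportional to $(1+\|w\|^2)^{m/2}e^{-w^\top Sw/2}$. The posterior density is therefore proportional to
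$$\exp\{-w^\top(S-zI)w/2\}\,\mathbf 1\{\|w\|^2\le r_0\}.$$
Let $\lambda$ be the smallest eigenvalue of $S$. When $\lambda>z$, this is the law $N(0,(S-zI)^{-1})$ conditioned on a centered ball. Condition on $Z$ and on the rule's randomization, which fixes $\hat v$. Under the unrestricted Gaussian law, $w^\top\hat v$ has variance at most $1/(\lambda-z)$. By (T4),
$$\xi=(\lambda-z)_+(w^\top\hat v)^2$$
is stochastically dominated by $\chi_1^2$. It remains to show that $\lambda-z\ge(1-o_P(1))\ell/V(\ell)$.

If $m<p$, then $\lambda-z=-z\ge\ell(p-m+p\ell)=\ell/V(\ell)$.

If $m>p$, then by (1), $\lambda$ is stochastically at least its value for $T=\operatorname{diag}(1/\ell,1,\dots,1)$. For this $T$,
$$\lambda_*\ge\Lambda(\ell_0)\ge\ell_0\Big(k-\frac{p\ell_0}{1-\ell_0}-\frac1\beta\Big)=\ell_0\Big(m\ell_0-\frac1\beta\Big).$$
Since $m\ell_0\ge k/2$, Lemma 6 gives $\lambda\ge(1-o_P(1))m\ell_0^2$. Substituting $p=m(1-\ell_0)^2$ in $z$ yields
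$$m\ell_0^2-z=\frac{m(\ell-\ell_0)^2}{1-\ell}\ge\frac\ell{V(\ell)}\ge\beta^2m\ell_0^2.$$
The last inequality absorbs the error $o_P(m\ell_0^2)$ and completes the proof. ∎

### Proof of Theorem 3

Choose $\beta\in(0,1)$ with $(1+\beta)^2/(1-\beta)<1+\varepsilon$. Take $\ell_1>\max\{\ell_0,1/\kappa\}$ with $\ell_1+aV(\ell_1)\le(1+\beta)F_a$, and put $\ell=(1+\beta)\ell_1$. Since $V$ is decreasing,
$$\ell+aV(\ell)\le(1+\beta)^2F_a.$$
If $\ell>1-\beta$, then $(1+\varepsilon)F_a>1$, and the event in the theorem is empty.

Otherwise Lemma 8 applies, and its prior is supported on $\mathcal C_\kappa$. The class means may be held fixed with $\|\theta_1-\theta_0\|^2\le\ell$, so that $D\le1$ and they reveal nothing about $w$. Under the prior, w.h.p.
$$q_{\Sigma_w}(\hat v)=\frac{1+(w^\top\hat v)^2}{1+\|w\|^2}\le(1+o_P(1))\{\ell+\xi V(\ell)\}.$$
The prior average of $\mathbb P_{\Sigma_w}\{q_{\Sigma_w}(\hat v)\ge(1+\varepsilon)F_a\}$ is therefore at most $\mathbb P(\chi_1^2\ge a)+o(1)$, uniformly over rules. The infimum over $w$ is at most this average. ∎

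### Proof of Theorem 4

For $a_1\le a_2$, the definition gives $F_{a_1}\le F_{a_2}\le(a_2/a_1)F_{a_1}$. Fix $\varepsilon\in(0,1)$. We have
$$\mathbb P\{\chi_1^2\ge(1-\varepsilon)a\}>1-\delta>\mathbb P\{\chi_1^2\ge(1+\varepsilon)a\}.$$
Apply Theorem 2 with $(1-\varepsilon)a$ and Theorem 3 with $(1+\varepsilon)a$. For all large $p$ and all $m,\kappa$, they give
$$(1-\varepsilon)^2F_a\le e_\delta^*\le(1+\varepsilon)^2F_a.\qquad∎$$

### Proof of Theorem 5

Every unit vector has $\tilde q_\Sigma\ge1/\kappa$. For $m>p$, Lemma 7 and (2) also give
$$\tilde q_\Sigma(\hat v_{\rm sp})\ge(1-o_P(1))\frac{\omega}{m\zeta_*}\ge(1-o_P(1))\ell_0.$$
This proves part 1.

For part 2, choose $\beta\in(0,1/2)$ with $(1+\beta)(1+2\beta)\le1+\varepsilon$, and put $\ell=c/(1+2\beta)\ge(1+\beta)L$. If $\ell>1-\beta$, then $c>1$ and there is nothing to prove. Otherwise apply Lemma 8. For both $m<p$ and $m>p$ we have $V(\ell)\le4/(\beta^2k)\to0$, so
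$$\hat v^\top\Sigma_w\hat v=1-\frac{(w^\top\hat v)^2}{1+\|w\|^2}=1-o_P(1).$$
Thus $\tilde q_{\Sigma_w}(\hat v)=(1+o_P(1))\ell$, which is below $c$ w.h.p. under the prior. Bounding the infimum by the prior average finishes the proof. ∎
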